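# THE MARGIN THRESHOLD FOR RECONFIGURING HALFSPACES ON A GRID, AND EXPONENTIAL-SPACE HARDNESS JUST BELOW IT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose two integer weight vectors separate a sample in the unit ball of $\mathbb R^d$ with functional margin above $\sqrt d/2$. They are then known to be joined by unit coordinate moves that never misclassify an example. We determine how far this margin can be lowered. For unrestricted samples it cannot be lowered in any dimension $d\ge2$, which answers an open question. For samples of size $t$ we find the worst-case threshold up to an additive error that vanishes as $d$ and $t$ grow. It is given by the binary distortion–rate function, and equals $\sqrt{\frac12\ln t}+o(1)$ when $d\ge\ln^2t$.

This value also separates trivial instances from provably intractable ones, when the dimension is part of the input and the weights are unbounded. Fix $\epsilon\in(0,1)$. At margin $\sqrt{\frac12\ln t}+\epsilon$ a path always exists for large $t$. At margin $\sqrt{\frac12\ln t}-\epsilon$ no polynomial-space algorithm decides whether one exists. At margin $(1-\epsilon)\sqrt{\frac12\ln t}$ the problem is EXPSPACE-complete, and paths can require doubly exponential weights.

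## 1 INTRODUCTION

The halfspaces consistent with a sample form a convex cone, so any two are joined by a segment of consistent halfspaces. Once the weights are confined to a grid and edited one coordinate at a time, the segment is no longer available. A path may still exist if the endpoints have enough margin to absorb the rounding.

Anonymous (2026) introduced this question in a general study of hypothesis reconfiguration. For data of norm at most $R$ and a grid of spacing $1/s$, their Theorem 1.7 gives a zero-error path whenever both functional margins exceed $R\sqrt d/(2s)$. They show that this is sharp in the plane. In higher dimensions their lower bound stays below $R/s$, and their Section 1.5 asks whether the factor $\sqrt d$ is needed.

We show that it is needed, with the same constant, but only for exponentially large samples. We then locate the threshold for every sample size and determine the complexity of the problem just below it.

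### 1.1 Our Results

We rescale so that $R=s=1$ and absorb each label into its example. All margins below should be multiplied by $R/s$ to return to the original units.

A *sample* $S$ consists of vectors $x_1,\dots,x_t\in\mathbb R^d$ with $\|x_i\|_2\le1$. The *margin* of $w$ is $\min_i\langle w,x_i\rangle$, and the *zero-error set* $V(S)$ consists of the $w\in\mathbb Z^d$ of positive margin. A *move* changes one coordinate by $\pm1$. Let $\mu^*(d,t)$ be the supremum of those $\mu$ for which some sample of at most $t$ examples in $\mathbb R^d$ has two weights of margin at least $\mu$ in different components of $V(S)$. The known upper bound is $\mu^*(d,t)\le\sqrt d/2$.

**Dimension.** An explicit example matches this bound.

**Theorem 1.1.** *For every $d\ge2$ and every $t\ge2^{d-1}$, we have $\mu^*(d,t)=\sqrt d/2$.*

**Sample size.** Let $H$ be the binary entropy function, with natural logarithms. Define
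$$\theta(d,t)=\sqrt d\,\bigl(\tfrac12-\delta\bigr),\qquad\text{where }\delta\in[0,\tfrac12]\text{ and }H(\delta)=\max\Bigl(0,\ \ln2-\frac{\ln t}{d}\Bigr).$$
Thus $\delta$ is the optimal distortion of a uniform binary source at rate $(\ln t)/d$.

**Theorem 1.2.** *There is an absolute constant $C$ such that, for all $d,t\ge2$ and with $\theta=\theta(d,t)$,*
$$\bigl|\mu^*(d,t)^2-\theta^2\bigr|\le C\ln(2+\theta).$$
*In particular, $\mu^*(d,t)-\theta(d,t)\to0$ as $\min(d,t)\to\infty$. Moreover, in every dimension, any two weights of margin at least $\sqrt{\frac12\ln t}+2$ are connected in $V(S)$.*

For $d\ge\ln^2t$ the threshold is therefore $\sqrt{\frac12\ln t}+o(1)$. A barrier at margin proportional to $\sqrt d$ requires exponentially many examples.

**Complexity.** The problem GRID-RECONFIGURATION takes a rational sample $S$ and two weights $p,q\in V(S)$, all written in binary, and asks whether $p$ and $q$ are connected in $V(S)$. The dimension is part of the input. As in the grid model of Anonymous (2026), the intermediate weights are unbounded.

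**Theorem 1.3.** *Fix $\epsilon\in(0,1)$, and consider* GRID-RECONFIGURATION *under the promise that $p$ and $q$ have margin at least $\mu$.*

1. *If $\mu=\sqrt{\frac12\ln t}+\epsilon$, then every instance with $t$ sufficiently large is a yes-instance.*
2. *If $\mu=\sqrt{\frac12\ln t}-\epsilon$, then the problem is* EXPSPACE*-hard under quasi-polynomial-time many-one reductions. Hence no polynomial-space algorithm solves it.*
3. *If $\mu=(1-\epsilon)\sqrt{\frac12\ln t}$, then the problem is* EXPSPACE*-complete under polynomial-time many-one reductions.*

These statements use no complexity assumption. They also have a geometric consequence.

**Corollary 1.4.** *For every $\epsilon\in(0,1)$ there is $c>0$ for which infinitely many yes-instances have the following property. Both endpoints have margin at least $(1-\epsilon)\sqrt{\frac12\ln t}$, yet every zero-error path between them visits a weight of norm at least $2^{2^{N^c}}$, where $N$ is the bit length of the instance.*

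### 1.2 Our Techniques

**Barriers from covering codes.** We build a narrow cone whose axis passes through two lattice points and, between them, through the center of a lattice cube. The facets cut off every lattice point in the cross-section through that center. Doing this with few facets is a covering problem, which is where $\theta$ comes from.

**Paths from a majority component.** Round a point of the segment $[p,q]$ at random, twice and independently. We show that the two results are connected with probability above $\frac12$, so one component carries most of the rounding distribution. This component cannot change as the point slides along the segment. The argument takes no union bound over the segment, whose length is unbounded. An entropy inequality supplies the constant that matches the barrier.

**Hardness at large margin.** Large margin means that every constraint is slack at the endpoints, so a machine encoded by the constraints could cheat there. We prevent this by storing each variable as a position in a periodic tube that has barriers between its stations. The barriers can be opened only after the extra slack has been removed. Opening them changes the radius of the tube so little that almost no margin is lost.

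### 1.3 Other Related Work

**Digital geometry.** The lattice points within distance $\sqrt d/2$ of a connected set are connected under unit moves, and this radius is optimal over general connected sets (Brimkov et al., 2011; Brimkov & Brimkov, 2018). Theorem 1.1 concerns a convex cone that contains balls around two lattice points.

**Lattice points in polytopes.** Randomized rounding (Raghavan & Thompson, 1987) finds one lattice point in a polytope with $t$ facets and inradius a constant times $\sqrt{\ln t}$. Chandrasekaran & Vempala (2014) show that random polytopes around $(\frac12,\dots,\frac12)$, with inradius of order $\sqrt{\ln(t/d)}$, can be lattice-free. Our barrier follows their idea and obtains the sharp constant from covering codes (Cohen et al., 1997). Our entropy bound adapts the converse of the rate–distortion theorem (Cover & Thomas, 2006). Paths through random intermediate solutions are also used by Hirahara & Ohsaka (2025).

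**Lattice walks.** Reconfiguration of integer linear systems over bounded domains is PSPACE-complete in general (Kimura & Suzuki, 2019). The correspondence between unbounded lattice walks and commutative semigroups is classical (Mayr & Meyer, 1982; Diaconis et al., 1998). Our hardness for polyhedra without a margin promise is a short consequence of it and of the uncomputation idea of Bennett (1973). The new step is preserving that hardness at nearly optimal margin.

### 1.4 Discussion

For samples of polynomial size, the margin needed for reconfiguration grows like $\sqrt{\ln d}$ instead of $\sqrt d$. Just below the threshold, convexity of the consistent region does not make the problem tractable. This does not conflict with the polynomial-space upper bound of Anonymous (2026), which concerns hypotheses encoded by a bounded number of bits.

### 1.5 Open Problems

We do not know whether the logarithmic error in Theorem 1.2 is necessary, or whether part 2 of Theorem 1.3 holds under polynomial-time reductions. The paths of Anonymous (2026) are monotone in every coordinate, whereas ours need not be. The threshold for monotone paths, as a function of $t$, is not determined here.

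### 1.6 Paper Organization

Section 2 collects conventions and imported results. Appendix A constructs the barriers, proving Theorem 1.1 and the lower bound of Theorem 1.2. Appendix B proves the upper bound. Appendix C proves Theorem 1.3 and Corollary 1.4.

## 2 PRELIMINARIES

### 2.1 Samples as Inequalities

Connectivity in a subset of $\mathbb Z^d$ always refers to moves inside that subset. A *walk* may stay in place for a step. A system of strict homogeneous linear inequalities becomes a sample once each coefficient vector is divided by an upper bound on its norm.

The *slack* of a satisfied inequality is the difference of its two sides. Its *relative slack* is the slack divided by the Euclidean norm of its coefficient vector. The function $\mu^*$ is nondecreasing in $t$, and also in $d$, by padding examples with zeros. We write $\ell=\ln t$.

### 2.2 The Function $\theta$

For $y\in[0,\frac14]$ put
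$$g(y)=\ln2-H\bigl(\tfrac12+\sqrt y\bigr)=\sum_{k\ge1}\frac{(4y)^k}{2k(2k-1)}.$$
This function is convex and increasing, with $g(0)=0$ and $g(\frac14)=\ln2$. For $a\ge0$ put $\gamma(a)=g^{-1}(\min(a,\ln2))$. Then $\theta(d,t)^2=d\,\gamma(\ell/d)$.

**Lemma 2.1.** *The function $\gamma$ is nondecreasing and $\frac12$-Lipschitz, and*
$$\tfrac14\min(d,\ell)\le\theta(d,t)^2\le\min\bigl(\tfrac d4,\tfrac\ell2\bigr),\qquad \theta(d,t)^2\ge\frac\ell2-\frac{\ell^2}{2d}.$$

*Proof.* The series gives $2y\le g(y)\le2y+16(\ln2-\frac12)y^2\le2y+4y^2$. So $\gamma$ is concave and nondecreasing, with $\gamma(0)=0$ and $\gamma(a)\le\min(\frac14,\frac a2)$. This implies the Lipschitz bound. Concavity and $\gamma(1)=\frac14$ give $\gamma(a)\ge\frac14\min(1,a)$.

For $a\le\ln2$ we have $a\le2\gamma(a)+4\gamma(a)^2\le2\gamma(a)+a^2$, so $\gamma(a)\ge(a-a^2)/2$. For larger $a$ this holds because $\gamma(a)=\frac14$. Now substitute $a=\ell/d$. □

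### 2.3 Imported Results

We use five standard inequalities.

- *Hoeffding:* a centered variable $\xi$ with values in an interval of length $b$ has $\mathbb Ee^{\lambda\xi}\le e^{\lambda^2b^2/8}$.
- *Doob:* a nonnegative submartingale has $\mathbb E\max_{k\le n}Z_k^2\le4\,\mathbb EZ_n^2$.
- *Lévy:* partial sums $T_k$ of independent symmetric variables satisfy $\Pr[\max_{k\le n}T_k\ge\rho]\le2\Pr[T_n\ge\rho]$.
- *Pinsker:* for Bernoulli distributions, $\mathrm{KL}(q\|f)\ge2(q-f)^2$.
- *Binomial bound:* $\binom nk\ge e^{nH(k/n)}/(n+1)$.

A *commutative semigroup presentation* is a finite list of relations $(l_j,r_j)\in\mathbb N^k\times\mathbb N^k$. For $\alpha,\beta\in\mathbb N^k$, write $\alpha\equiv\beta$ if they are joined by a sequence of replacements $v+l_j\leftrightarrow v+r_j$ with $v\in\mathbb N^k$.

**Proposition 2.2** (Mayr & Meyer, 1982; Koppenhagen & Mayr, 2000)**.** *Given a presentation and $\alpha,\beta\in\mathbb N^k$, both of the following problems are* EXPSPACE*-complete: the word problem, whether $\alpha\equiv\beta$; and the coverability problem, whether some $\alpha'\equiv\alpha$ satisfies $\alpha'\ge\beta$ coordinatewise.*

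The entries may be written in binary, since binary entries can be eliminated by adding generators for successive doublings.

## AI USE STATEMENT

This paper, including its proofs, was written by Claude (Anthropic). The proofs have not been machine-checked.

## REPRODUCIBILITY STATEMENT

There are no experiments. The appendices prove all new results from the cited ones.

## A BARRIERS AT LARGE MARGIN

### A.1 Sharpness in Every Dimension

*Proof of Theorem 1.1.* The upper bound is Theorem 1.7 of Anonymous (2026). For the lower bound, fix an integer $a\ge1$ and put $K=4a+2$. Write $w=(w_1,w_2,u)$ with $u\in\mathbb R^{d-2}$, and let $\tau=(w_1+w_2)/K$. For each $(\sigma_0,\dots,\sigma_{d-2})\in\{\pm1\}^{d-1}$ impose the homogeneous inequality
$$\sigma_0(w_1-w_2)+\sum_{j=1}^{d-2}\sigma_j(u_j-\tau)<\frac{d\,\tau}{2a+1}.$$

Its coefficient vector is $(\sigma_0-\eta,-\sigma_0-\eta,\sigma_1,\dots,\sigma_{d-2})$ for some $\eta$ with $|\eta|\le2d/K$. The squared norm of this vector is $d+2\eta^2$. Let $o=(K/2,K/2,1,\dots,1)$. The left side vanishes at $p=ao$ and at $q=(a+1)o$. After normalization, both weights have margin at least
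$$\frac{da}{(2a+1)\sqrt{d+8d^2/K^2}},$$
which tends to $\sqrt d/2$ as $a\to\infty$.

A move changes $w_1+w_2$ by at most one. So every path from $p$ to $q$ visits a point with $w_1+w_2=(a+\frac12)K=(2a+1)^2$. This number is odd, so $|w_1-w_2|\ge1$ there. Also $\tau=a+\frac12$, so $|u_j-\tau|\ge\frac12$ for every $j$. For suitable signs the left side is at least $1+(d-2)/2=d/2$, while the right side equals $d/2$. Hence that point makes an error. □

### A.2 Covers

To use fewer examples, we keep only some of the sign vectors.

**Definition A.1.** Let $\rho$ be a positive integer multiple of $\frac12$. A set $\mathcal C\subseteq\{-1,0,1\}^n$ is an *$(n,\rho)$-cover* if the function $\psi(v)=\max_{x\in\mathcal C}\langle x,v\rangle$ is at least $\rho$ on $(\mathbb Z+\frac12)^n$.

Evaluating at $v=\frac12\mathbf 1$ shows that $\rho\le n/2$.

**Lemma A.2.** *Suppose $\Delta=\theta(n,t)^2-2\ln(n+1)-1$ is positive. Then there is an $(n,\rho)$-cover with $\rho^2/n\ge\Delta$ that has at most $t$ elements and contains all the vectors $\pm e_j$. One can be found in time $n^{O(n)}\operatorname{poly}(t)$.*

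*Proof.* Put $a=\ell-4\ln(n+1)$, which is positive because $\theta(n,t)^2\le\ell/2$. Put $\rho'=n\sqrt{\gamma(a/n)}$. The Lipschitz bound gives $\rho'^2/n\ge\Delta+1$, so $1<\rho'\le n/2$. Choose $\rho\in(\rho'-1,\rho']$ such that $n/2+\rho$ is an integer. Then $\rho^2/n\ge\Delta$ and $ng(\rho^2/n^2)\le a$. For uniform $\sigma\in\{\pm1\}^n$, the binomial bound gives
$$\Pr\Bigl[\tfrac12\sum_j\sigma_j\ge\rho\Bigr]\ge\frac{e^{-a}}{n+1}=\frac{(n+1)^3}{t}.$$

We extend this to every $v\in(\mathbb Z+\frac12)^n$ by the usual proof of Kahane's contraction principle. By symmetry assume $\frac12\le v_1\le\dots\le v_n$. Put $c_j=1/(2v_j)$, $c_{n+1}=0$ and $T_k=\sum_{j\le k}\sigma_jv_j$. Then
$$\tfrac12\sum_j\sigma_j=\sum_k(c_k-c_{k+1})T_k.$$
The coefficients on the right are nonnegative and sum to at most one. So $\frac12\sum_j\sigma_j\ge\rho$ implies $\max_kT_k\ge\rho$. By Lévy's inequality,
$$\Pr[\langle\sigma,v\rangle\ge\rho]\ge\pi:=\frac{(n+1)^3}{2t}.$$

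Say that $x$ covers $v$ if $\langle x,v\rangle\ge\rho$. The $2n$ vectors $\pm e_j$ leave only points with $\|v\|_\infty<\rho\le n/2$ uncovered, and there are at most $n^n$ of these. Repeatedly add the sign vector that covers the most remaining points. By averaging, it covers at least a fraction $\pi$ of them.

Since $t>(n+1)^4\ge4n$, at least $t/2$ rounds are available. After them the number of uncovered points is at most $n^ne^{-(n+1)^3/4}<1$. For the time bound, run this greedy procedure for each candidate $\rho\le n/2$ and keep the largest that succeeds. □

### A.3 From Covers to Cones

Given an $(n,\rho)$-cover, put $K=2n$ and $o=(K,\mathbf 1)\in\mathbb Z^{n+1}$. For an integer $a\ge1$, consider the following homogeneous inequalities in $(c,u)\in\mathbb Z\times\mathbb Z^n$:
$$\Bigl\langle x,\,u-\frac cK\mathbf 1\Bigr\rangle<\frac{\rho}{a+\frac12}\cdot\frac cK\qquad(x\in\mathcal C).\tag{1}$$

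**Lemma A.3.** *At $ao$ and at $(a+1)o$, each inequality of (1) has relative slack at least $\frac{a}{a+1/2}\cdot\frac{\rho}{\sqrt{n+1}}$. Every solution connected to $ao$ satisfies $|c/K-a|<\frac12$.*

*Proof.* The coefficient of $c$ has absolute value at most $(n+\rho)/K\le1$, so each coefficient vector has norm at most $\sqrt{n+1}$. The left side vanishes at multiples of $o$, which proves the first claim.

At the two integer values $c=(a\pm\frac12)K$, the vector $u-\frac cK\mathbf 1$ lies in $(\mathbb Z+\frac12)^n$. Some left side is then at least $\rho$, while the right side is at most $\rho$. So no solution has either value of $c$, and a path cannot cross them. □

**Proposition A.4.** *For $d,t\ge2$ and $\theta=\theta(d,t)$, we have $\mu^*(d,t)^2\ge\theta^2-2\ln(16\theta^4+2)-2$.*

*Proof.* Letting $a\to\infty$ in Lemma A.3 shows that every $(n,\rho)$-cover satisfies
$$\mu^*(n+1,|\mathcal C|)^2\ge\frac{\rho^2}{n+1}\ge\frac{\rho^2}{n}-\frac14.$$
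With Lemma A.2 this gives, for $1\le n\le d-1$,
$$\mu^*(d,t)^2\ge\theta(n,t)^2-2\ln(n+1)-\tfrac54.$$
The inequality is trivial when $\Delta\le0$.

Take $n=\min(d-1,\lceil\ell^2\rceil)$. If $n=d-1$, then $\theta(n,t)^2\ge(d-1)\gamma(\ell/d)\ge\theta^2-\frac14$. Otherwise Lemma 2.1 gives $\theta(n,t)^2\ge\frac\ell2-\frac12\ge\theta^2-\frac12$. In both cases $n\le\min(d,\ell)^2+1\le16\theta^4+1$. □

## B PATHS ABOVE THE THRESHOLD

### B.1 The Majority Component

For $z\in\mathbb R^d$, let $\nu_z$ be the law of a vector $W$ with independent coordinates $W_j\in\{\lfloor z_j\rfloor,\lfloor z_j\rfloor+1\}$ and mean $z$. For independent $W,W'\sim\nu_z$, define the *hybrids*
$$W^k=(W'_1,\dots,W'_k,W_{k+1},\dots,W_d),\qquad 0\le k\le d.$$
They form a walk from $W$ to $W'$, and each has law $\nu_z$.

**Lemma B.1.** *Let $p,q\in V(S)$. Suppose that for every $z\in[p,q]$, with probability greater than $\frac12$, all the hybrids lie in $V(S)$. Then $p$ and $q$ are connected in $V(S)$.*

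*Proof.* The probability that $W$ and $W'$ lie in a common component of $V(S)$ is $\sum_\Gamma\nu_z(\Gamma)^2$, where $\Gamma$ ranges over the components. This sum exceeds $\frac12$ and is at most $\max_\Gamma\nu_z(\Gamma)$. Hence the disjoint sets
$$U_\Gamma=\{z\in[p,q]:\nu_z(\Gamma)>\tfrac12\}$$
cover the segment.

The probability $\nu_z(w)=\prod_j\max(0,1-|w_j-z_j|)$ is continuous in $z$, and only finitely many $w$ contribute along the segment. So each $U_\Gamma$ is relatively open, and one of them is the whole segment. Since $\nu_p$ and $\nu_q$ are point masses, that component contains $p$ and $q$. □

If $p$ and $q$ have margin at least $\mu$, then so does every $z\in[p,q]$. A hybrid can then misclassify $x_i$ only if $\langle x_i,z-W^k\rangle\ge\mu$. We bound the probability of this in two ways.

### B.2 A Bound Independent of the Dimension

**Lemma B.2.** *For $\|x\|_2\le1$ and $\mu>0$,*
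$$\Pr\Bigl[\max_k\langle x,z-W^k\rangle\ge\mu\Bigr]\le16e\,(2\mu^2+1)\,e^{-2\mu^2}.$$

*Proof.* In this proof $x_j$ denotes the $j$th coordinate of $x$. Put $\xi_j=x_j(z_j-W_j)$, and define $\xi'_j$ from $W'$ in the same way. Hoeffding's inequality gives $\mathbb Ee^{4\mu\xi_j}\le e^{2\mu^2x_j^2}$.

Group the indices $k$ by the value of $\lfloor2\mu^2\sum_{j\le k}x_j^2\rfloor$. There are at most $2\mu^2+1$ groups. Each is an interval $[a,b]$ of integers with $\eta:=2\mu^2\sum_{a<j\le b}x_j^2<1$. On such an interval, $\langle x,z-W^k\rangle=Y+A_k+B_k$, where
$$Y=\sum_{j\le a}\xi_j'+\sum_{j>b}\xi_j,\qquad A_k=\sum_{a<j\le k}\xi'_j,\qquad B_k=\sum_{k<j\le b}\xi_j.$$
The variable $Y$ and the two sequences $(A_k)$ and $(B_k)$ are mutually independent.

Doob's inequality for the submartingale $e^{2\mu A_k}$ gives $\mathbb E\max_ke^{4\mu A_k}\le4e^\eta$. Reading the indices backwards gives the same bound for $B_k$. Also $\mathbb Ee^{4\mu Y}\le e^{2\mu^2-\eta}$. Therefore
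$$\mathbb E\max_{a\le k\le b}e^{4\mu(Y+A_k+B_k)}\le16e^{2\mu^2+1}.$$
By Markov's inequality, each group contributes probability at most $16e\cdot e^{-2\mu^2}$. □

**Corollary B.3.** *Any two weights of margin at least $\mu=\bigl(\frac\ell2+\frac12\ln(\ell+1)+4\bigr)^{1/2}$ are connected in $V(S)$.*

*Proof.* We have $2\mu^2+1\le9(\ell+1)$ and $te^{-2\mu^2}=e^{-8}/(\ell+1)$. By Lemma B.2 and a union bound over the examples, some hybrid leaves $V(S)$ with probability at most $144e^{-7}<\frac12$. Apply Lemma B.1. □

### B.3 An Entropy Bound

When $\ell$ is comparable to $d$, the preceding bound loses a constant factor. The next lemma treats all the examples together and recovers it.

**Lemma B.4.** *If $z\in\mathbb R^d$ has margin at least $\mu>0$, then $\Pr[W\notin V(S)]\le e^{-2(\mu^2-\theta(d,t)^2)}$.*

*Proof.* Let $\alpha$ be this probability, and assume $\alpha>0$. Put $X=W-\lfloor z\rfloor\in\{0,1\}^d$ and $f=z-\lfloor z\rfloor$. From now on, condition on $W\notin V(S)$. Let $I$ be the first misclassified index, and set
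$$Q_j=\mathbb E[X_j\mid I],\qquad\bar q_j=\mathbb EQ_j,\qquad y_j=\operatorname{Var}Q_j.$$
We have $\langle x_I,f-X\rangle\ge\mu$. Taking the expectation given $I$ yields $\langle x_I,f-Q\rangle\ge\mu$, so $\|f-Q\|_2\ge\mu$. Squaring and averaging gives
$$\mu^2\le\sum_jy_j+\|\bar q-f\|_2^2.\tag{2}$$

The conditioned law of $X$ has relative entropy $\ln(1/\alpha)$ with respect to the original product law. Write $\operatorname{Ent}$ for Shannon entropy. Expanding the relative entropy gives $\ln(1/\alpha)=D+T$, where
$$D=\sum_j\mathrm{KL}(\bar q_j\|f_j),\qquad T=\sum_jH(\bar q_j)-\operatorname{Ent}(X)\ge0.$$
By Pinsker's inequality, the last term of (2) is at most $D/2$.

It remains to bound the variances. Since $I$ takes at most $t$ values, $\operatorname{Ent}(X)\le\ell+\sum_j\mathbb EH(Q_j)$. Hence
$$\sum_j\bigl(H(\bar q_j)-\mathbb EH(Q_j)\bigr)\le\ell+T.$$
Put $b_j=(\bar q_j-\frac12)^2$, so that $\mathbb E(Q_j-\frac12)^2=b_j+y_j$. The function $g$ is convex with $g(0)=0$, and is therefore superadditive. Thus
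$$H(\bar q_j)-\mathbb EH(Q_j)=\mathbb E\,g\bigl((Q_j-\tfrac12)^2\bigr)-g(b_j)\ge g(b_j+y_j)-g(b_j)\ge g(y_j).$$
Using convexity once more, $d\,g\bigl(\frac1d\sum_jy_j\bigr)\le\ell+T$. By Lemma 2.1,
$$\sum_jy_j\le d\,\gamma\Bigl(\frac{\ell+T}d\Bigr)\le\theta(d,t)^2+\frac T2.$$
Substituting in (2) gives $\mu^2\le\theta(d,t)^2+\frac12\ln(1/\alpha)$. □

*Proof of Theorem 1.2.* The lower bound is Proposition A.4. For the upper bound we distinguish two cases.

Suppose $d\le\ell^2$. Apply Lemma B.4 to each of the $d+1$ hybrids, and then apply Lemma B.1. This gives $\mu^*(d,t)^2\le\theta^2+\frac12\ln(2d+2)$. Here $d\le\min(d,\ell)^2\le16\theta^4$ by Lemma 2.1, as required.

Suppose $d>\ell^2$. Then $\ell\le2\theta^2+1$ by Lemma 2.1, and Corollary B.3 gives $\mu^*(d,t)^2\le\theta^2+\frac12\ln(2\theta^2+2)+\frac92$.

It follows that $|\mu^*(d,t)-\theta|\le C\ln(2+\theta)/\theta$. This tends to zero because $\theta^2\ge\frac14\min(d,\ell)$. The last assertion follows from Corollary B.3 and the inequality $\frac12\ln(\ell+1)\le\sqrt\ell\le4\sqrt{\ell/2}$. □

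## C COMPLEXITY BELOW THE THRESHOLD

### C.1 Polyhedra and Semigroups

We begin with two translations that ignore the margin.

**Lemma C.1.** GRID-RECONFIGURATION *is in* EXPSPACE.

*Proof.* After clearing denominators, $V(S)=\{w\in\mathbb Z^d:Xw\ge\mathbf 1\}$ for an integer matrix $X$. Represent $w\in V(S)$ by any triple $(Xw-\mathbf 1,\xi,\zeta)\in\mathbb N^{t+2d}$ with $w=\xi-\zeta$. Let $X_j^+$ and $X_j^-$ be the positive and negative parts of column $j$. For each $j$ take the relations
$$(0,e_j,e_j)\equiv(0,0,0),\qquad(X_j^-,0,0)\equiv(X_j^+,e_j,0).$$

Relations of the first kind preserve $w$ and connect all its representations. A relation of the second kind turns a representation of $w$ into one of a neighbor in $V(S)$. It applies whenever $w$ and $w+e_j$ both lie in $V(S)$, because then $Xw-\mathbf 1\ge X_j^-$. So connectivity reduces to the word problem of Proposition 2.2. □

**Lemma C.2.** *Given $P=\{y\in\mathbb Z^m:Ay\le b\}$ with integer $A$ and $b$, and two points $y^0,y^1\in P$, it is* EXPSPACE*-hard to decide whether they are connected in $P$.*

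*Proof.* Take a coverability instance $\alpha,\beta$, and add the trivial relation $(l_0,r_0)=(\beta,\beta)$. For each relation introduce integer variables $\xi_j$ and $\zeta_j$, which count its applications begun and completed. Define $P$ by
$$\xi\ge\zeta,\qquad\omega:=\alpha+\sum_j\zeta_j(r_j-l_j)\ \ge\ \sum_j(\xi_j-\zeta_j)\,l_j.$$
Let $y^0=0$. Let $y^1$ have $\xi_0=\zeta_0=1$ and all other coordinates zero. Both lie in $P$.

Consider two points of $P$ that differ by raising $\zeta_j$. At the lower one $\xi_j-\zeta_j\ge1$, so $\omega\ge l_j$. The move replaces $\omega$ by the equivalent word $\omega-l_j+r_j$. Moves in $\xi$ leave $\omega$ unchanged. Hence $\omega\equiv\alpha$ throughout the component of $y^0$. A path to $y^1$ must raise $\zeta_0$, and just before that move $\omega\ge\beta$.

Conversely, at a point with $\xi=\zeta$ and $\omega\ge l_j$, raising $\xi_j$ and then $\zeta_j$ stays in $P$ and applies relation $j$. If $\omega\ge r_j$, lowering $\zeta_j$ and then $\xi_j$ applies it backwards. Suppose $\alpha\equiv\alpha'\ge\beta$. Follow a derivation from $\alpha$ to $\alpha'$, apply relation $0$, and undo the derivation. This path ends at $y^1$. □

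### C.2 A Tube at Its Critical Radius

Fix an $(n,\rho)$-cover, with $K=2n$ and $o=(K,\mathbf 1)$ as before. For $h=(c,u)\in\mathbb Z\times\mathbb Z^n$ and an integer $r\ge0$, put
$$\Phi(h)=\psi\Bigl(u-\frac cK\mathbf 1\Bigr),\qquad T_r=\{h:\Phi(h)\le r\}.$$
Each tube $T_r$ contains $0$ and is invariant under translation by $o$. Let $\Pi$ be the number of points of $T_n$ with $0\le c<K$. We assume that $\Pi$ is finite, and bound it for the covers used in Appendix C.4.

**Lemma C.3.** *In time polynomial in $n$, $|\mathcal C|$ and $\Pi$, one can find an integer $r\ge\rho-1$, a positive integer multiple $\bar o$ of $o$, and a walk $\mathcal W$ with the following properties.*

1. *Distinct integer multiples of $\bar o$ lie in different components of $T_r$.*
2. *The walk $\mathcal W$ goes from $0$ to $\bar o$ inside $T_{r+1}$.*

*Proof.* Call $r$ *open* if the component of $0$ in $T_r$ contains two distinct points that differ by an integer multiple of $o$. If $r<\rho$, the cover confines this component to $|c|<K/2$, so $r$ is not open. The value $n$ is open, since $T_n$ contains $\{0,\dots,K\}\times\{0,1\}^n$. Let $r+1$ be the least open value. Then $r\ge\rho-1$, and translation invariance gives property 1.

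For each radius up to $n$, breadth-first search from $0$ decides openness after finding at most $\Pi+1$ points, because there are at most $\Pi$ classes modulo $o$. At radius $r+1$ it finds paths from $0$ to some $h$ and to $h+ko$, with $k\ge1$. Put $\bar o=ko$. To obtain $\mathcal W$, follow the path to $h+\bar o$, and then the translate by $\bar o$ of the path from $h$ to $0$. □

### C.3 Raising the Margin

The next proposition gives an arbitrary polyhedral instance almost the margin of the barrier in Lemma A.3.

**Proposition C.4.** *Let $(P,y^0,y^1)$ be as in Lemma C.2, with $m$ variables and $m'$ inequalities. Let $\mathcal C$ be an $(n,\rho)$-cover with $n>121$, $\rho\ge\sqrt n$ and $\Pi$ finite. In time polynomial in the length of the instance, $n$, $|\mathcal C|$ and $\Pi$, one can construct an instance of* GRID-RECONFIGURATION *with the same answer. It has*
$$t\le(m+1)|\mathcal C|+m'+2m(n+1)+2$$
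*examples, and its endpoints have margin at least $(1-O(n^{-1/2}))\,\rho/\sqrt n$, with an absolute implied constant.*

*Proof.* Take $r$, $\bar o$ and $\mathcal W$ from Lemma C.3, and let $D$ be the number of steps of $\mathcal W$. Every point of $\mathcal W$, including $\bar o$, has $\ell_\infty$-norm at most $D$. Let $F\ge1$ be an integer bounding the Euclidean norms of the rows of $A$.

*Step 1: the system.* The variables are $y\in\mathbb Z^m$, tube positions $h_1,\dots,h_m\in\mathbb Z^{n+1}$, and a *control pair* $(\lambda,\kappa)\in\mathbb Z^2$. The constraints are
$$\begin{aligned}
&\text{(a)}\quad\lambda\ge0,\qquad\lambda+\kappa\le1,\\
&\text{(b)}\quad Ay\le b+F\lambda\mathbf 1,\\
&\text{(c)}\quad\|h_j-y_j\bar o\|_\infty\le D(3\lambda+\kappa)\quad\text{for all }j,\\
&\text{(d)}\quad\Phi(h_j)\le r+\kappa\quad\text{for all }j.
\end{aligned}$$
They consist of $2$, $m'$, $2m(n+1)$ and $m|\mathcal C|$ linear inequalities, respectively. Call a solution with control $(0,0)$ a *rest point*. The rest points are exactly
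$$[y]=(y,\ y_1\bar o,\dots,y_m\bar o,\ 0,0),\qquad y\in P.$$

*Step 2: rest points are connected exactly as in $P$.* Let $y$ and $y+e_j$ lie in $P$. Starting from $[y]$, raise $\kappa$ to $1$ and move $h_j$ along $y_j\bar o+\mathcal W$. Constraint (c) allows this by the choice of $D$, and (d) allows it because $\mathcal W\subseteq T_{r+1}$. Then raise $y_j$ and lower $\kappa$. This reaches $[y+e_j]$, so every path in $P$ lifts.

For the converse, cut a path between rest points at each rest point it visits. Consider one piece, from $[y]$ to $[y']$. By (a), the only control with $\kappa>0$ is $(0,1)$, and its only permitted neighbor is $(0,0)$. There are two cases.

- Some interior point of the piece has control $(0,1)$. Then all interior points do, so $\lambda=0$ throughout. By (b), the piece projects to a walk from $y$ to $y'$ in $P$.
- Otherwise $\kappa\le0$ throughout. By (d), each $h_j$ walks inside $T_r$ from $y_j\bar o$ to $y'_j\bar o$. Lemma C.3 forces $y=y'$.

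*Step 3: endpoints with large slack.* Put $\mu_0=\rho/\sqrt n\ge1$ and $L=\lceil4\mu_0\rceil\le5\mu_0$. Then
$$r-2L\ge\rho-1-10\mu_0\ge\rho\,(1-11/\sqrt n)>0.$$
For $i\in\{0,1\}$, let $w^i$ be $[y^i]$ with its control replaced by $(L,-2L)$. It is reached from $[y^i]$ by repeating the following $L$ times: raise $\lambda$ once, then lower $\kappa$ twice. Along the way (a) holds, $3\lambda+\kappa\ge0$ and $r+\kappa\ge0$, so all constraints hold. By Step 2, $w^0$ and $w^1$ are connected if and only if $y^0$ and $y^1$ are.

At $w^i$, the inequalities in (a) and (b) have relative slack at least $L/\sqrt2$. Those in (c) have slack $DL$ and squared coefficient norm at most $1+D^2+9D^2+D^2\le12D^2$. All these relative slacks are at least $L/4\ge\mu_0$. The inequalities in (d) have relative slack at least
$$\frac{r-2L}{\sqrt{n+2}}\ge\bigl(1-O(n^{-1/2})\bigr)\mu_0.$$

*Step 4: making the system homogeneous.* Multiply the inequalities in (d) by $K$. Each inequality now reads $\langle\alpha,w\rangle\le\beta$, with $\alpha$ a nonzero integer vector and $\beta$ an integer. Choose an integer $a\ge n$ that exceeds every $|\beta|+1$. Add new variables $(c,u)\in\mathbb Z\times\mathbb Z^n$, subject to (1). Replace each old inequality by
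$$\langle\alpha,w\rangle<\bigl(\beta+\tfrac12\bigr)\frac{c}{aK}.\tag{3}$$
The endpoints are $p=(w^0,ao)$ and $q=(w^1,ao)$.

By Lemma A.3, every path from $p$ keeps $|c/K-a|<\frac12$. In that range the right side of (3) lies strictly between $\beta$ and $\beta+1$. So on integer points (3) is equivalent to the old inequality, and a path from $p$ to $q$ projects to a walk from $w^0$ to $w^1$. Conversely, such a walk lifts by holding $(c,u)=ao$.

At the endpoints, passing to (3) increases the slack. It adds one coefficient of absolute value at most $1/K$, so it multiplies the coefficient norm by at most $1+1/K$. By Lemma A.3, the inequalities (1) have relative slack at least $(1-O(1/n))\mu_0$. Finally, divide each coefficient vector by a rational number between its norm and $1+1/n$ times its norm. This gives a rational sample in the unit ball with the stated margin. □

### C.4 Choosing the Cover

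*Proof of Theorem 1.3.* Part 1 follows from Corollary B.3, whose margin is $\sqrt{\ell/2}+o(1)$. Membership in EXPSPACE is Lemma C.1. For hardness, take an instance of Lemma C.2 of length at most $M$. We may assume that $M$ exceeds any constant depending on $\epsilon$.

*Part 2.* Put $k=\lceil\log_2M\rceil^3$, $t_0=2^k$, $\ell_0=\ln t_0$ and $n=k^2\ge\ell_0^2$. Lemmas 2.1 and A.2 give a cover with at most $t_0$ elements and
$$\rho^2/n\ge\tfrac12\ell_0-O(\ln\ell_0).$$
It contains the vectors $\pm e_j$, so $\psi(v)\ge\|v\|_\infty$ and $\Pi=n^{O(n)}$. Finding the cover and applying Proposition C.4 therefore take quasi-polynomial time.

Since $n^{-1/2}\le1/\ell_0$, the resulting margin is at least $\sqrt{\ell_0/2}-o(1)$. The sample size is at most $M^2t_0$, so
$$\sqrt{\tfrac12\ln t}\le\sqrt{\ell_0/2}+O\bigl(\ln M/\sqrt{\ell_0}\bigr)=\sqrt{\ell_0/2}+o(1).$$
Hence the promise holds for large $M$. A polynomial-space algorithm would put all of EXPSPACE in quasi-polynomial space, contrary to the space hierarchy theorem.

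*Part 3.* We use a power of a cover of constant size. Take a sufficiently large constant $t_0$, and put $n_0=\lceil\ln^2t_0\rceil$. Lemmas 2.1 and A.2 give an $(n_0,\rho_0)$-cover $\mathcal C_0$ that contains the vectors $\pm e_j$ and satisfies
$$|\mathcal C_0|\le t_0,\qquad\rho_0^2/n_0\ge\tfrac12(1-\epsilon)\ln t_0.$$
Choose an integer $k=\Theta(\ln M)$ with $2\ln M\le\frac\epsilon2k\ln t_0$. Let $\mathcal C=\mathcal C_0^k$, $n=kn_0$ and $\rho=k\rho_0$.

The function $\psi$ of $\mathcal C$ is the sum of the corresponding functions on the $k$ blocks. So $\mathcal C$ is an $(n,\rho)$-cover, and $\psi(v)\ge\|v\|_1/n_0$. Every point counted by $\Pi$ therefore has $\|u\|_1\le(n_0+1)n$. It follows that
$$\Pi\le K\,2^n\binom{(n_0+2)n}{n}=2^{O(n)}=M^{O(1)}.$$
Also $|\mathcal C|\le t_0^k=M^{O(1)}$, so Proposition C.4 runs in polynomial time.

The sample size is at most $M^2t_0^k$, which gives $\ln t\le(1+\frac\epsilon2)k\ln t_0$. For large $M$, the square of the margin is at least
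$$(1-o(1))\,\tfrac12(1-\epsilon)\,k\ln t_0\ \ge\ \tfrac12(1-\epsilon)^2\ln t.$$
This is the required promise. □

*Proof of Corollary 1.4.* By the space hierarchy theorem, some language in EXPSPACE cannot be decided in space $O(2^{3M})$ on inputs of length $M$. Reduce it to the promise problem of part 3. Choose $c>0$ so that inputs of length $M\ge2$ produce instances of length $N\le M^{1/c}$.

Suppose that all but finitely many yes-instances satisfying the promise had a path of weights of norm below $2^{2^{N^c}}$. On the instances produced by the reduction, each coordinate along such a path has $O(2^M)$ bits. A nondeterministic machine could then guess the path one move at a time in space $\operatorname{poly}(M)\,2^M$, treating the exceptions by table lookup. By Savitch's theorem, the language would be decidable in space $O(2^{3M})$, a contradiction. □
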